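# THE ROOTS OF AN ESTIMATING EQUATION FOR CURRENT STATUS REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the set of all roots of the kernel estimating equation of Li and Zhang for linear regression with current status data. The $d$ covariates are bounded and have a bounded density, the conditional density of the examination time is Hölder of order above $1/3$, and the bandwidth $a_n$ lies between the orders $n^{-1}$ and $n^{-2/3}\log n$. The error distribution need not be smooth. Under identifiability and rank conditions, the root is asymptotically unique if and only if $na_n^{3/2}\to\infty$. If $na_n^{3/2}\to0$, the number of roots is asymptotic to a constant times $(na_n^{3/2})^{-d}$, their empirical distribution is asymptotically normal, and they fill an ellipsoid. They agree up to $o_P(n^{-1/2})$ if and only if $na_n/\log n\to\infty$. Their average has the usual normal limit even when $a_n$ is of order $1/n$, where a typical root has a larger variance.

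*Key words and phrases.* Interval censoring, multiple roots, small bandwidth asymptotics, $U$-statistics, Kac–Rice formula.

## 1. Introduction

Let $Y_i=\beta^{\rm tr}Z_i+\varepsilon_i$ with $\beta\in\mathbb R^d$ unknown, and suppose that the data are the i.i.d. vectors

$$X_i=(\delta_i,T_i,Z_i),\qquad \delta_i=I\{Y_i\le T_i\},\qquad 1\le i\le n. \tag{1.1}$$

The error $\varepsilon_i$ is independent of $(T_i,Z_i)$ and has an unknown distribution function $F$. Li and Zhang (1998) proposed to estimate $\beta$ by a root of

$$\xi_n(b)=\frac1{(n)_3}\sum_{(i,j,k)\in I_3^n}\psi(T_{i,b})(\delta_i-\delta_j)(Z_i-Z_k)K_n(T_{i,b}-T_{j,b})K_n(T_{i,b}-T_{k,b}). \tag{1.2}$$

Here $T_{i,b}=T_i-b^{\rm tr}Z_i$, $\psi$ is a weight function, $K_n(t)=K(t/a_n)/a_n$, and $I_k^n$ is the set of the $(n)_k$ ordered $k$-tuples of distinct indices.

Since (1.2) can have several roots, they select the one nearest to a pilot value. Subject to conditions tied to the smoothness of the design, they prove that the root is asymptotically unique if $a_n(n/\log n)^{2/3}\to\infty$. They also note that $\xi_n$ remains asymptotically linear if $a_nn^{3/4}/\log n\to\infty$. We ask what the set of roots looks like for smaller bandwidths, and when it matters which root is reported.

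Other estimators for (1.1) and related index models were studied by Klein and Spady (1993), Groeneboom and Hendrickx (2018) and Balabdaoui, Groeneboom and Hendrickx (2019). These papers concern the distribution of one solution. Multiple roots in parametric problems are reviewed by Small, Wang and Yang (2000), and Reeds (1985) obtained a Poisson limit for the number of false maxima of the Cauchy likelihood. The closest work on very small bandwidths is that of Cattaneo, Crump and Jansson (2014), Cattaneo, Jansson and Newey (2018) and Choi and Yang (2019). There a degenerate $U$-statistic adds to the asymptotic variance, as it does in Theorem 2.3 of Li and Zhang (1998). We know of no earlier limit theorem for the number or the configuration of the roots of a kernel estimating equation.

We obtain such theorems for continuous covariates, under conditions (A1)–(A4) below. The exact threshold for uniqueness is $n^{-2/3}$, and the exact threshold for the asymptotic equivalence of all roots is $n^{-1}\log n$. Below the second threshold, the root nearest to a $\sqrt n$-consistent pilot is equivalent to that pilot, so solving the equation achieves nothing. When $a_n$ is of order $1/n$, the number of roots is of order $n^{d/2}$. The excess variance caused by the small bandwidth is then exactly the dispersion of the roots within one sample, and averaging the roots removes it.

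## 2. The set of roots

This section states the results on uniqueness, on the many-root regime and on the choice of a root. The three theorems are proved in Sections 3, 4 and 5.

### 2.1. Conditions and the limiting field

Let $X=(\delta,T,Z)$ be a generic observation and $T_b=T-b^{\rm tr}Z$. Let $g(t|z)$ be the conditional density of $T$ given $Z$, let $g(t;b)$ be the density of $T_b$, and put $g(t)=g(t;\beta)$. Write $\mu(t)$ and $v(t)$ for the mean and covariance of $Z$ given $T_\beta=t$. Define

$$\xi_\infty(b)=E\,\psi(T_b)g^2(T_b;b)\operatorname{Cov}(\delta,Z|T_b),\qquad \Lambda=\int\psi g^3v\,dF,$$

$$\rho(X)=(\psi g^2)(T_\beta)\{\delta-F(T_\beta)\}\{Z-\mu(T_\beta)\},\qquad \Sigma=\operatorname{Cov}\rho(X).$$

Fix a compact set $B$ with $\beta$ in its interior. The following conditions are assumed throughout.

- **(A1)** $Z$ is bounded and has a bounded Lebesgue density. The function $g(t|z)$ is bounded and is Hölder continuous in $t$ of some order $\alpha>1/3$, uniformly in $z$.
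- **(A2)** $K$ is an even $C^2$ density with compact support. The weight $\psi$ is $C^2$, and $\psi,\psi',\psi''$ are bounded.
- **(A3)** $\Lambda$ and $\Sigma$ are nonsingular, and $\xi_\infty(b)\neq0$ for $b\in B\setminus\{\beta\}$.
- **(A4)** $na_n\to\lambda\in(0,\infty]$ and $a_n\le n^{-2/3}\log n$.

Let $\mathcal R_n=\{b\in B:\xi_n(b)=0\}$, let $N_n$ be its cardinality, and put

$$r_n=\frac1{n\sqrt{a_n}},\qquad \kappa_n=\frac{a_n}{r_n}=na_n^{3/2},\qquad \tilde\beta_n=\beta-\Lambda^{-1}\frac1n\sum_{i=1}^n\rho(X_i). \tag{2.1}$$

Thus $\sqrt n(\tilde\beta_n-\beta)\to_{\mathcal D}N(0,\Lambda^{-1}\Sigma\Lambda^{-1})$. The degenerate part of (1.2) has size $r_n$ and oscillates in $b$ on the scale $a_n$. We now define its limit.

Under $E_t$, let $(\delta_i,Z_i)$, $i=1,2,3$, be independent with the law of $(\delta,Z)$ given $T_\beta=t$. For $s_1=0$, real $s_2,s_3$ and $h\in\mathbb R^d$, put $u_i=s_i-h^{\rm tr}Z_i$ and

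$$\phi_3(h)=\sum_{(i,j,k)\in I_3^3}(\delta_i-\delta_j)(Z_i-Z_k)K(u_i-u_j)K(u_i-u_k).$$

Let $\phi_2(h)=g(t)\int E_t[\phi_3(h)|\delta_1,Z_1,\delta_2,Z_2]\,ds_3$. With $\bar\delta_i=\delta_i-F(t)$ and $\bar Z_i=Z_i-\mu(t)$, this is

$$\phi_2(h)=g(t)\big\{2(\bar\delta_1-\bar\delta_2)(\bar Z_1-\bar Z_2)K(u_1-u_2)+(\bar\delta_1\bar Z_2+\bar\delta_2\bar Z_1)(K*K)(u_1-u_2)\big\}. \tag{2.2}$$

Let $W:\mathbb R^d\to\mathbb R^d$ be the centered stationary Gaussian field with covariance function $C_2+\lambda^{-1}C_3$, where

$$C_k(h)=\frac1{k!}\int\psi^2(t)g^k(t)\int E_t\,\phi_k(h)\phi_k(0)^{\rm tr}\,ds_2\cdots ds_k\,dt. \tag{2.3}$$

It has $C^1$ paths by Lemma 3.2 below. Since $K$ is even, so is $C_k$. Hence $W(0)$ and $\nabla W(0)$ are independent.

Both are nondegenerate. To see this, take $\delta_1=\delta_2$ in (2.2), and take $t$ in the set where $\psi gF(1-F)\ne0$, which has positive measure by (A3). A linear relation satisfied by $W(0)$ or $\nabla W(0)$ would make $c^{\rm tr}(\bar Z_1+\bar Z_2)$ or $(\bar Z_1+\bar Z_2)^{\rm tr}A(\bar Z_1-\bar Z_2)$ vanish on a set of positive Lebesgue measure. This forces $c=0$ or $A=0$.

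Put $\Gamma=\operatorname{Cov}W(0)$ and $\Omega=\Lambda^{-1}\Gamma\Lambda^{-1}$. For $\lambda=\infty$,

$$\Gamma=\big(4\|K\|_2^2+\|K*K-2K\|_2^2\big)\int\psi^2g^4F(1-F)v\,dt.$$

### 2.2. The threshold for uniqueness

**Theorem 2.1.** *Assume (A1)–(A4).*

*(i) If $\kappa_n\to\infty$, then $P\{N_n=1\}\to1$.*

*(ii) If $\kappa_n\to\kappa\in(0,\infty)$, then the counting measure of $(\mathcal R_n-\tilde\beta_n)/a_n$ converges in distribution, as a finite measure, to that of*

$$\{h:\kappa\Lambda h+W(h)=0\}.$$

*It is asymptotically independent of $\sqrt n(\tilde\beta_n-\beta)$. The number $N$ of points in the limit is odd, $0<P\{N=1\}<1$, and*

$$EN=E\big|\det\{I+(\kappa\Lambda)^{-1}\nabla W(0)\}\big|. \tag{2.4}$$

### 2.3. Many roots

**Theorem 2.2.** *Assume (A1)–(A4) and $\kappa_n\to0$. Then*

$$\kappa_n^dN_n\to_P\frac{E|\det\nabla W(0)|}{|\det\Lambda|}\in(0,\infty). \tag{2.5}$$

*Moreover, for every continuous $f$ of polynomial growth,*

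$$\frac1{N_n}\sum_{b\in\mathcal R_n}f\Big(\frac{b-\tilde\beta_n}{r_n}\Big)\to_P\int f\,dN(0,\Omega). \tag{2.6}$$

Applied along subsequences, the two theorems show that $P\{N_n=1\}\to1$ if and only if $\kappa_n\to\infty$. They also show that $P\{1\le N_n<\infty\}\to1$ in all cases.

The next theorem locates the extreme roots. Put

$$\sigma_n=\{2d\log(1/\kappa_n)\}^{1/2},\qquad \mathcal E=\{y:y^{\rm tr}\Omega^{-1}y\le1\}.$$

**Theorem 2.3.** *Assume (A1)–(A4) and $\kappa_n\to0$. Then $(\mathcal R_n-\tilde\beta_n)/(r_n\sigma_n)$ converges in probability to $\mathcal E$ in the Hausdorff distance. If nonrandom vectors $y_n$ converge to an interior point of $\mathcal E$, then*

$$\operatorname{dist}(\tilde\beta_n+r_n\sigma_ny_n,\ \mathcal R_n)=o_P(r_n). \tag{2.7}$$

### 2.4. The choice of a root

Let $\hat\beta_n$ be a root nearest to a pilot value $b_n$. Let $\bar\beta_n$ be the average of all roots, and let $\beta_n^*$ be a root drawn uniformly at random.

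**Corollary 2.1.** *Assume (A1)–(A4).*

*(i) We have $\bar\beta_n-\tilde\beta_n=o_P(n^{-1/2})$, and*

$$\sqrt n(\bar\beta_n-\beta)\to_{\mathcal D}N(0,\Lambda^{-1}\Sigma\Lambda^{-1}),\qquad \sqrt n(\beta^*_n-\beta)\to_{\mathcal D}N(0,\Lambda^{-1}\Sigma\Lambda^{-1}+\lambda^{-1}\Omega).$$

*For the remaining parts, suppose that $\tau_n=\{d\log n/(na_n)\}^{1/2}\to\tau\in[0,\infty]$.*

*(ii) If $\tau=0$, then $\max_{b\in\mathcal R_n}|b-\tilde\beta_n|=o_P(n^{-1/2})$. If $\tau>0$, then $\sqrt n\operatorname{diam}(\mathcal R_n)\to_P\tau\operatorname{diam}(\mathcal E)$.*

*(iii) If $b_n-\beta=O_P(n^{-1/2})$, then*

$$\sqrt n(\hat\beta_n-\tilde\beta_n)=\Pi_\tau\{\sqrt n(b_n-\tilde\beta_n)\}+o_P(1),$$

*where $\Pi_\tau$ is the Euclidean projection onto $\tau\mathcal E$ and $\Pi_\infty$ is the identity.*

*(iv) If $b_n=\beta+u$ for a fixed $u\neq0$, and $\tau>0$, then*

$$\sqrt n(\hat\beta_n-\tilde\beta_n)=\tau_n\{(u^{\rm tr}\Omega u)^{-1/2}\Omega u+o_P(1)\}.$$

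*In particular, $\hat\beta_n$ is then not $\sqrt n$-consistent if $\tau=\infty$.*

**Proof.** For (i), pass to subsequences on which $\kappa_n$ has a limit in $[0,\infty]$. If the limit is positive, then $\lambda=\infty$, and all roots are within $O_P(a_n)$ of $\tilde\beta_n$ by (3.5) below. If the limit is zero, apply (2.6) with $f(y)=y$ and with bounded $f$, noting that $nr_n^2\to1/\lambda$.

By (3.5), all roots are within $O_P(r_n\sqrt{\log n})$ of $\tilde\beta_n$. This proves (ii) and (iii) for $\tau=0$.

If $\tau>0$, then $\log(1/\kappa_n)\sim\frac12\log n$, so that $\sqrt n\,r_n\sigma_n\sim\tau_n$. The Hausdorff convergence gives (ii), and (iii) for finite $\tau$. It also gives (iv), because $u^{\rm tr}y$ has the unique maximizer $(u^{\rm tr}\Omega u)^{-1/2}\Omega u$ on $\mathcal E$. For $\tau=\infty$, (2.7) provides a root within $o_P(n^{-1/2})$ of $\tilde\beta_n+x/\sqrt n$ for each fixed $x$. Letting $x$ range over finite nets of large balls proves (iii). □

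### 2.5. Remarks

In the usual small bandwidth asymptotics, the degenerate term is essentially the same at all parameter values within $O(n^{-1/2})$ of the truth. In (1.2) the parameter enters the kernel and $a_n\ll n^{-1/2}$, so a single sample supplies many nearly independent copies of that term. This is why it can be averaged out.

Part (iii) of the corollary bears on simulation studies. If $na_n=o(\log n)$, the root nearest to the true value has error $o_P(n^{-1/2})$.

Li and Zhang allow discrete covariates and any $\alpha>0$, so (A1) is stronger than their condition on the design. We do not treat those cases, the range $na_n\to0$, or the cost of computing all roots.

Several of our methods have precedents.

- The graph expansion of Section 3.2 is in the manner of Jammalamadaka and Janson (1986).
- The passage from a functional limit to the zeros is standard for random polynomials [Iksanov, Kabluchko and Marynych (2016)].
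- Formula (2.4) for a Gaussian field with linear drift appears in Fyodorov and Khoruzhenko (2016).
- The separation of stable from unstable zeros follows an idea of Nazarov and Sodin (2016).
- Limit shapes for clouds of independent points are studied by Davis, Mulrow and Resnick (1988).

Two difficulties are specific to the present problem. The field must be examined at the data-dependent point $\tilde\beta_n$, which is many correlation lengths away from $\beta$. In addition, nearly singular roots of a non-Gaussian field must be controlled. For the latter we use the fact that (1.2) is linear in $Z_1,\dots,Z_n$ once the pairs $(\delta_i,T_{i,b})$ are given.

## 3. Proof of Theorem 2.1

We drop the subscript $n$ from $a_n$, $r_n$ and $\tilde\beta_n$, and assume without loss of generality that $\alpha\le1/2$. Put $\ell=\log n$, $D=a\nabla_b$, $Q=[-2,2]^d$ and $\mathcal N=\{b:|b-\beta|<\ell^2/\sqrt n\}$. For a function $w$ of $b$, let $\|w\|_b$ be the norm of $h\mapsto w(b+ah)$ in the Hölder space $C^{1,1/2}(Q)$. The letters $C,c$ denote positive constants, and "w.h.p." means with probability tending to one.

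Let $H_b$ be the symmetrized kernel of (1.2), with Hoeffding projections $\pi_kH_b$. Then

$$\xi_n=E\xi_n+\sum_{k=1}^3\xi_{n,k},\qquad \xi_{n,k}(b)=\binom3k\frac1{(n)_k}\sum_{\mathbf i\in I_k^n}\pi_kH_b(X_{\mathbf i}). \tag{3.1}$$

Put $W_n=(\xi_{n,2}+\xi_{n,3})/r$. For fixed $0<\gamma\le1$, write $W_n=W_n^\gamma+\Delta_n^\gamma$, where $\Delta_n^\gamma$ collects the terms with at least one index $\le\gamma n$. Thus $\Delta_n^1=W_n$. We also set $W_n^0=W_n$.

### 3.1. The roots via an expansion at $\tilde\beta$

**Theorem 3.1.** *(i) W.h.p. $\mathcal R_n\subset\mathcal N$, and*

$$\frac{\xi_n(b)}r=\frac{\Lambda(b-\tilde\beta)}r+W_n(b)+e_n(b),\qquad \sup_{\mathcal N}(|e_n|+|De_n|)=o_P(1). \tag{3.2}$$

*(ii) There is a $C$, not depending on $\gamma$, such that for any $M_n\to\infty$ with $M_n\le n$, w.h.p.*

$$\|\Delta_n^\gamma\|_{\tilde\beta+ah}\le C\{\gamma\log(M_n+|h|)\}^{1/2}\quad\text{for all }|h|\le n. \tag{3.3}$$

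*(iii) The field $W_n(\tilde\beta+a\,\cdot)$ converges in distribution to $W$ in $C^1_{\rm loc}$, and is asymptotically independent of $\sqrt n(\tilde\beta-\beta)$.*

We need two facts about zeros. First, let $w:O\to\mathbb R^d$ be $C^1$ on an open set $O\subset\mathbb R^d$, and let $m>0$ be continuous. With $\omega_d$ the volume of the unit ball,

$$\sum_{b:\,w(b)=0}\frac{m(b)}{|\det\nabla w(b)|}\le\liminf_{j\to\infty}\frac{j^d}{\omega_d}\int_Om(b)I\{|w(b)|<1/j\}\,db. \tag{3.4}$$

To prove this, take disjoint neighborhoods of finitely many zeros, substitute $b=b_0+y/j$ near each zero $b_0$, and apply Fatou's lemma. The limiting set $\{y:|\nabla w(b_0)y|<1\}$ has volume $\omega_d/|\det\nabla w(b_0)|$, which is infinite at a singular zero. Taking expectations in (3.4) shows that a $C^1$ random field with uniformly bounded marginal densities has almost surely no singular zero [cf. Armentano, Azaïs and León (2025)].

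Second, we use the Kac–Rice formula [Azaïs and Wschebor (2009), Theorems 6.2 and 6.4]. Let $\zeta$ be a $C^1$ Gaussian field with nondegenerate marginal densities $p_h$ and almost surely no singular zero. Then, for bounded continuous $u\ge0$,

$$E\sum_{\zeta(h)=0}u(h,\nabla\zeta(h))=\int E\big[u(h,\nabla\zeta(h))\,|\det\nabla\zeta(h)|\ \big|\ \zeta(h)=0\big]\,p_h(0)\,dh.$$

**Proof of Theorem 2.1.** Let $\zeta_n(h)=\xi_n(\tilde\beta+ah)/r$. By (3.2),

$$\zeta_n(h)=\kappa_n\Lambda h+W_n(\tilde\beta+ah)+o_P(1)$$

in the $C^1$ sense. Apply (3.3) with $\gamma=1$. Whatever the behavior of $\kappa_n$, w.h.p. every root $\tilde\beta+ah\in\mathcal R_n$ satisfies $|h|\le n$ and

$$\kappa_n|h|\le C\{\log(M_n+|h|)\}^{1/2}. \tag{3.5}$$

Since $M_n$ may diverge arbitrarily slowly, the largest such $|h|$ is $O_P(1)$ when $\liminf\kappa_n>0$.

Suppose $\kappa_n\to\infty$, and take $M_n=\kappa_n$. W.h.p. all roots have $|h|\le1$, and $h\mapsto h-(\kappa_n\Lambda)^{-1}\zeta_n(h)$ is a contraction of the unit ball into itself. This proves (i).

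In case (ii), $\zeta_n$ converges in $C^1_{\rm loc}$ to $\zeta(h)=\kappa\Lambda h+W(h)$. Stationarity and the Borel–Cantelli lemma give $|W(h)|+|\nabla W(h)|=o(|h|)$ almost surely. So the zeros of $\zeta$ lie in a bounded set. They are nonsingular, and hence finite in number. The inverse function theorem and the tightness supplied by (3.5) give the asserted convergence.

On a large ball, $\zeta$ has degree $\operatorname{sign}\det\Lambda$, so $N$ is odd. The Kac–Rice formula and the independence of $W(h)$ and $\nabla W(h)$ give (2.4). Since $\nabla W(0)$ has full support, they also show that a zero of the opposite orientation occurs with positive probability. Such a zero forces $N\ge3$.

Finally, $W$ is a centered Gaussian element of the separable Banach space of $C^1$ functions with $|w|+|\nabla w|=o(|h|)$, normed by $\sup_h(|w|+|\nabla w|)/(1+|h|)$. Every ball about the origin therefore has positive probability. If $W$ lies in a small enough ball, the contraction argument gives $N=1$. □

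### 3.2. A moment expansion

For a function $f$ of $k\le3$ observations, define

$$\|f\|_*=\max_{\emptyset\ne J\subset\{1,\dots,k\}}a^{|J|-k}\sup_{x_J}E|f(x_J,X_{J^c})|.$$

Consider the statistic

$$U=\sum_{k=1}^3a^{1/2}(na)^{-k/2}\sum_{\mathbf i\in I_k^n}c_{\mathbf i}f_k(X_{\mathbf i}). \tag{3.6}$$

Here $|c_{\mathbf i}|\le1$, each $f_k$ is real and has mean zero in each argument, and $\|f_k\|_*\le A$.

**Lemma 3.1.** *(i) Suppose $c_{\mathbf i}=0$ unless some index of $\mathbf i$ is at most $\gamma n$. Then for large $n$, with $C$ not depending on $\gamma$,*

$$(E|U|^p)^{1/p}\le CA\sqrt{\gamma p},\qquad 2\le p\le\ell^2.$$

*(ii) Suppose the $f_k$ are symmetric, $c_{\mathbf i}\equiv1$ and $A\le C\sqrt\ell$. Let $G$ be an event with $P(G^c)\le e^{-c\ell^2}$ on which $|U|\le C\ell^{3/2}$. Then, uniformly under these conditions,*

$$E[e^U;G]=(1+o(1))\,e^{\operatorname{Var}(U)/2}.$$

**Proof.** Expand $EU^p$ for an integer $p\le2\ell^2$. Classify the terms by the orders $k_1,\dots,k_p$ of the factors and by the pattern of coincidences among their indices. A pattern in which some index occurs only once contributes zero. In any other pattern, join two factors if they share an index.

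Consider a connected component with $e$ factors and $v$ distinct indices. Then $e\ge2$ and $v\le\sum k_l/2$, where the sum is over its factors. Define its weight as $n^v$ times the expectation of the product of its normalized factors, omitting the $c_{\mathbf i}$. Order the factors so that each meets an earlier one, and integrate out the new variables in reverse order. This gives $E\prod|f_{k_l}|\le A^ea^{v-1}$. Since $na$ is bounded away from zero, the absolute weight is at most

$$A^ea^{e/2-1}(na)^{v-\sum k_l/2}\le(CA)^ea^{e/2-1}.$$

If $e\ge3$, this is at most $(CAa^{1/6})^e$. On $q$ given factors there are at most $3^q(3q)^{3q}$ choices of orders and patterns. Those whose components all have $e\ge3$ therefore have total absolute weight at most $\vartheta^q$, where $\vartheta=CA\ell^6a^{1/6}$.

If $e=2$, the two factors have the same set of indices. The total absolute weight of such components on two given factors is at most $(1!+2!+3!)A^2=9A^2$.

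For (i), take $A=1$ and $p$ even. A pattern with $v$ indices in all and $j$ components of size two has at most $n^v(3\gamma)^j$ labelings with nonzero coefficient. Writing $[t^p]$ for the coefficient of $t^p$, we obtain

$$EU^p\le p!\,[t^p]\exp(27\gamma t^2/2+\vartheta t).$$

Bound the coefficient by $t^{-p}$ times the value of the function at $t=\sqrt{p/\gamma}$. Since $\vartheta\to0$, this proves (i).

For (ii), the components of size two have nonnegative weights, with sum

$$\nu=\sum_kk!\,a^{1-k}Ef_k^2=\operatorname{Var}(U)+O(\ell/n)=O(\ell).$$

Each pattern has exactly $(n)_v=n^v\{1-O(\ell^4/n)\}$ labelings. Hence

$$\Big|\frac{EU^p}{p!}-[t^p]e^{\nu t^2/2}\Big|\le[t^p]\Big\{e^{\nu t^2/2}\big(e^{\vartheta t}-1+C\ell^4/n\big)\Big\}.$$

Let $\mathcal T$ be the Taylor polynomial of the exponential function of degree $\lfloor\ell^{7/4}\rfloor$. Summing over $p$ gives $E\mathcal T(U)=(1+o(1))e^{\nu/2}$. On $G$ we have $|\mathcal T(U)-e^U|=o(1)$. By (i) with $\gamma=1$, $E\mathcal T(U)^2\le e^{C\ell}$, so $E[|\mathcal T(U)|;G^c]=o(1)$. This proves (ii). □

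The functions $a^2D^jH_b$, $j=0,1,2$, are bounded, and they vanish unless the three values $T_{i,b}$ are within $Ca$ of each other. Their $*$-norms are therefore bounded uniformly in $b$. Each Hoeffding projection is an alternating sum of conditional expectations, so that

$$\|a^{k-1}D^j\pi_kH_b\|_*\le C.$$

Thus the coordinates of $W_n$, $DW_n$ and $D^2W_n$ have the form (3.6) with bounded $A$.

Let $w$ be any subsum of $\Delta_n^\gamma$. The Sobolev embedding $W^{2,2d}(Q)\subset C^{1,1/2}(Q)$, Minkowski's inequality and Lemma 3.1(i) give

$$\sup_b\,(E\|w\|_b^p)^{1/p}\le C\sqrt{\gamma p},\qquad 2d\le p\le\ell^2. \tag{3.7}$$

Covering $B$ by polynomially many cubes of side $a$, we deduce

$$\sup_{b\in B}\|w\|_b=O_P(\sqrt\ell),\qquad P\Big\{\sup_{b\in B}\|w\|_b>\ell\Big\}\le e^{-c\ell^2}. \tag{3.8}$$

Since $r=O(n^{-1/2})$, (3.8) also holds for $w=\sqrt n(\xi_n-E\xi_n)$. It uses neither the symmetry of the kernel nor the equality of the coefficients.

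### 3.3. Proof of Theorem 3.1

We first study $W_n$ at nonrandom points and then transfer the results to $\tilde\beta$. Let $W^\gamma$ be the Gaussian field with covariance function $(1-\gamma)^2C_2+(1-\gamma)^3\lambda^{-1}C_3$.

**Lemma 3.2.** *Let $0\le\gamma<1$ and $V(b)=(W_n^\gamma(b),DW_n^\gamma(b))$. Then*

$$|\operatorname{Cov}(V(b),V(b'))|\le C\big(a+a/|b-b'|\big). \tag{3.9}$$

*Let $b_n,b_n'\to\beta$ be nonrandom, with $|b_n-b_n'|/a\to\infty$. Then $W_n^\gamma(b_n+a\,\cdot)$ and $W_n^\gamma(b_n'+a\,\cdot)$ converge jointly in $C^1_{\rm loc}$ to independent copies of $W^\gamma$.*

**Proof.** Let $H_b^{(k)}=E[H_b|X_1,\dots,X_k]$. By the orthogonality of the Hoeffding projections, for $k=2,3$,

$$r^{-2}\operatorname{Cov}(\xi_{n,k}(b),\xi_{n,k}(b'))=\binom3k^2k!\,(na)^{2-k}\,a^{k-1}E\,H_b^{(k)}(H_{b'}^{(k)})^{\rm tr}+O(a).$$

The same formula holds with $D$ applied to either factor. Deleting the first $\lfloor\gamma n\rfloor$ observations multiplies the covariance by $(1-\gamma)^k+O(1/n)$.

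The product inside the expectation vanishes unless $|(b-b')^{\rm tr}(Z_1-Z_2)|\le Ca$. By (A1), this event has probability at most $Ca/|b-b'|$. Given the covariates, the absolute value of the product has expectation at most $Ca^{1-k}$. This proves (3.9).

Now take $b=b_n+ah$ and $b'=b_n$. Substitute $T_{1,\beta}=t$ and $T_{i,b_n}=T_{1,b_n}+as_i$. At every continuity point $t$ of $F$, the function $a^{k-1}H_b^{(k)}$ tends to $\psi(t)\phi_k(h)/6$. Dominated convergence gives the covariances (2.3).

Lemma 3.1(ii) and (3.8), applied to fixed linear combinations, give the convergence of the finite-dimensional distributions. The two limits are independent by (3.9). Tightness in $C^1_{\rm loc}$ follows from (3.7). □

By (3.7), the covariance matrices of $V(b_n)$ converge as well, and $W^\gamma\to W$ in distribution in $C^1_{\rm loc}$ as $\gamma\to0$.

We use two results on sums. First, let $Y_i$ be independent random vectors in $\mathbb R^d$ with densities at most $M$, and let $w_i$ be scalars. By Bobkov and Chistyakov (2014),

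$$\sum_iw_iY_i\ \text{ has a density bounded by }\ C_dM\Big(\sum_iw_i^2\Big)^{-d/2}. \tag{3.10}$$

Second, Prokhorov's theorem states that the central limit theorem holds in total variation for i.i.d. square integrable vectors whose law has a nonzero absolutely continuous part [see Bally and Caramellino (2016)]. The law of $\rho(X)$ has such a part, because $\Sigma\ne0$ and $Z$ has a density given $(\delta,T_\beta)$.

**Lemma 3.3.** *Let $\mathcal A_n\subset\mathbb R^d$ be a jointly measurable random set determined by the observations outside a fixed set of $\lfloor\gamma n\rfloor$ indices. Then for every $R>0$,*

$$\limsup_nP\{\tilde\beta\in\mathcal A_n\}\le\frac C{R^2}+\frac{CR^d}{\gamma^{d/2}}\limsup_n\sup_{|b-\beta|\le R/\sqrt n}P\{b\in\mathcal A_n\}.$$

**Proof.** Let $S$ be the sum of the $\rho(X_i)$ over the $m=\lfloor\gamma n\rfloor$ omitted indices. The law of $\rho(X)$ is a mixture in which one component has a bounded density. Except with probability $e^{-cm}$, at least $cm$ summands come from that component. By (3.10), for every Borel set $A$,

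$$P\{S\in A\}\le Cm^{-d/2}\operatorname{vol}(A)+e^{-cm}.$$

Given the other observations, $\tilde\beta$ is a translate of $-\Lambda^{-1}S/n$. Let $B_R$ be the ball of radius $R/\sqrt n$ about $\beta$. Then

$$P\{\tilde\beta\in\mathcal A_n\cap B_R\}\le Cm^{-d/2}n^d\,E\operatorname{vol}(\mathcal A_n\cap B_R)+e^{-cm}.$$

Now use Fubini's theorem and $P\{\tilde\beta\notin B_R\}\le C/R^2$. □

**Proof of Theorem 3.1.**

*Step 1. Proof of (i).* Put $\eta=b-\beta$. Lemma 3.3 of Li and Zhang (1998), taken with $\alpha_0=\alpha$ and $\alpha_1=0$, applies to every $F$ and puts no lower bound on $a$. It gives, uniformly on $B$,

$$|E\xi_n(b)-\xi_\infty(b)|\le Ca^\alpha(a+|\eta|),\qquad |\xi_\infty(b)-\Lambda\eta|\le C|\eta|^{1+\alpha},$$

$$|\nabla E\xi_n(b)-\Lambda|\le Ca^{\alpha-1}(a+|\eta|),$$

$$E|3\pi_1H_b-\rho|^2+E|D\pi_1H_b|^2\le C(a+|\eta|)^{2\alpha}.$$

In particular $\xi_\infty$ is continuous, and (A3) gives $|\xi_\infty(b)|\ge c|\eta|$ on $B$. By (3.8), all roots are within $O_P(\sqrt{\ell/n})$ of $\beta$.

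The remainder in (3.2) is

$$e_n(b)=\frac{E\xi_n(b)-\Lambda\eta}r+\frac1{nr}\sum_{i=1}^n(3\pi_1H_b-\rho)(X_i).$$

On $\mathcal N$, the first term is $O(n^{1/6-\alpha/2}\ell^C)$ and its $D$-derivative is $O(n^{1/6-2\alpha/3}\ell^C)$. The summands of the second term and their $D$-derivatives are centered, bounded, and Lipschitz in $b$ with constant $C/a$. Bernstein's inequality on a grid of polynomial size bounds this term and its $D$-derivative, uniformly on $\mathcal N$, by

$$O_P\big\{\sqrt{na\ell}\,(\ell^2/\sqrt n)^\alpha+\ell\sqrt a\big\}.$$

All these bounds tend to zero because $\alpha>1/3$.

*Step 2. Proof of (ii).* Divide the indices into their four residue classes modulo 4. Every pair or triple misses some class. Assigning it to the first class it misses, we obtain

$$\Delta_n^\gamma=\sum_{j=1}^4\Delta_{n,j}^\gamma,\qquad \Delta_{n,j}^\gamma\text{ involves no observation of class }j. \tag{3.11}$$

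Apply (3.7) with $p=(2d+1)\log(M_n+|x|)$. For nonrandom $b$ and $x\in\mathbb Z^d$ with $|x|\le2n$,

$$P\big\{\|\Delta_{n,j}^\gamma\|_{b+ax}>C\sqrt{\gamma\log(M_n+|x|)}\big\}\le(M_n+|x|)^{-2d-1}.$$

The sum over $x$ tends to zero. Lemma 3.3, with the omitted indices taken from class $j$, allows us to replace $b$ by $\tilde\beta$. The norm at any $h$ is bounded by a constant times the norms at nearby lattice points, so (3.3) follows.

The same argument, with Markov's inequality applied to an average, gives another bound that we shall need. For nonrandom finite sets $\mathcal X_n\subset\mathbb R^d$ and $u>0$,

$$\lim_{\gamma\to0}\limsup_nP\Big\{\frac1{|\mathcal X_n|}\sum_{x\in\mathcal X_n}\|\Delta_n^\gamma\|_{\tilde\beta+ax}>u\Big\}=0. \tag{3.12}$$

*Step 3. Proof of (iii).* Let $f$ be bounded and Lipschitz on $\mathbb R^d$, and let $\Phi$ be bounded and Lipschitz for the $C^1$ norm on some ball. Put $\Phi_n(b)=\Phi(W_n^\gamma(b+a\,\cdot))$. By (3.12), it suffices to prove for fixed $0<\gamma<1$ that

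$$Ef(\sqrt n(\tilde\beta-\beta))\{\Phi_n(\tilde\beta)-E\Phi(W^\gamma)\}\to0. \tag{3.13}$$

Let $u_j=(ja\ell,0,\dots,0)$ for $1\le j\le J$. Since $u_j=o(n^{-1/2})$, Prokhorov's theorem for the first $\lfloor\gamma n\rfloor$ summands shows that the laws of $(W_n^\gamma,\tilde\beta)$ and $(W_n^\gamma,\tilde\beta+u_j)$ differ by $o(1)$ in total variation. In (3.13) we may therefore replace $\Phi_n(b)$ by

$$\bar\Phi_n(b)=J^{-1}\sum_{j\le J}\Phi_n(b+u_j).$$

By Lemma 3.2,

$$\limsup_n\sup_{b\in\mathcal N}E\{\bar\Phi_n(b)-E\Phi(W^\gamma)\}^2\le C/J.$$

Apply Lemma 3.3 to the set of $b$ at which this difference exceeds a given number. Letting $J\to\infty$ and then $R\to\infty$ proves (3.13). □

## 4. Proof of Theorem 2.2

Write $\kappa=\kappa_n$. We prove a law of large numbers for truncated local counts, and then show that the truncation loses few roots. Put $m(b)=1+\|W_n\|_b$.

### 4.1. Counting the roots

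**Lemma 4.1.** *For every $q\ge0$,*

$$\sum_{b\in\mathcal R_n}\frac{m(b)^q}{|\det\nabla\xi_n(b)|}=O_P(1).$$

The lemma is proved in Section 4.2.

**Proof of Theorem 2.2.**

*Step 1. Truncated counts.* Let $\Phi(y,w)$ be bounded and Lipschitz on $\mathbb R^d\times C^1(Q)$, and zero for large $|y|$. We claim that

$$\kappa^d\sum_{x\in\mathbb Z^d}\Phi(\kappa x,\zeta_n(x+\cdot))\to_P\int E\Phi(y,\Lambda y+W)\,dy. \tag{4.1}$$

By (3.2) and (3.12), it is enough to treat $A_n(\tilde\beta)$ for fixed $\gamma>0$ and then let $\gamma\to0$, where

$$A_n(b)=\kappa^d\sum_x\Phi\big(\kappa x,\ \kappa\Lambda x+W_n^\gamma(b+ax+a\,\cdot)\big).$$

By Lemma 3.2, $EA_n(b)\to\int E\Phi(y,\Lambda y+W^\gamma)\,dy$ uniformly on $\mathcal N$. The variance tends to zero uniformly as well. Indeed, all but a vanishing fraction of the pairs of contributing points satisfy $|x-x'|\ge\kappa^{-1/2}$, and their terms are asymptotically independent. Lemma 3.3 now proves (4.1).

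By the continuous mapping theorem, applied along almost surely convergent subsequences, (4.1) extends to bounded $\Phi$ that vanish for large $|y|$ and are almost everywhere continuous under the limit measure.

Let $\chi(h)=\prod_i(1-|h_i|)_+$, so that $\sum_x\chi(h-x)=1$ and $\int\chi=1$. The weighted count

$$\Psi(w)=\sum_{h:\,w(h)=0}\chi(h)$$

is continuous at every $w\in C^1(Q)$ without singular zeros. Thus, for continuous $f$ with compact support and finite $M$,

$$\kappa^d\sum_xf(\kappa x)\{\Psi(\zeta_n(x+\cdot))\wedge M\}\to_P\int f(y)E\{\Psi(\Lambda y+W)\wedge M\}\,dy. \tag{4.2}$$

If $p_\Gamma$ is the density of $W(0)$, the Kac–Rice formula gives

$$E\Psi(\Lambda y+W)=E|\det\nabla W(0)|\;p_\Gamma(\Lambda y). \tag{4.3}$$

*Step 2. Removal of the truncation.* Call a root $b=\tilde\beta+ah$ *$\epsilon$-regular* if $|\det\nabla\zeta_n(h)|\ge\epsilon$ and $m(b)\le1/\epsilon$. By (3.2), w.h.p. every root satisfies

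$$|\kappa h|+|\nabla\zeta_n(h)|\le Cm(b). \tag{4.4}$$

At an $\epsilon$-regular root, the smallest singular value of $\nabla\zeta_n(h)$ is therefore at least $c\epsilon^d$. Also, uniformly over such roots and $|h'-h|\le1$,

$$|\nabla\zeta_n(h')-\nabla\zeta_n(h)|\le C\epsilon^{-1}|h'-h|^{1/2}+o_P(1).$$

Hence w.h.p. the $\epsilon$-regular roots are separated, on the scale of $h$, by a positive distance depending only on $\epsilon$. Each translate of $Q$ contains at most $M_\epsilon$ of them, and all of them satisfy $|\kappa h|\le C/\epsilon$.

At every other root, (4.4) gives

$$1\le\frac{\epsilon}{|\det\nabla\zeta_n(h)|}+\epsilon\,m(b)\le\frac{C\epsilon\,m(b)^{d+1}}{|\det\nabla\zeta_n(h)|}.$$

Since $\nabla\zeta_n(h)=\kappa\nabla\xi_n(b)$, it follows that for every $q$,

$$\kappa^d\sum_{\text{not }\epsilon\text{-regular}}(1+|\kappa h|)^q\le C\epsilon\sum_{b\in\mathcal R_n}\frac{m(b)^{q+d+1}}{|\det\nabla\xi_n(b)|}. \tag{4.5}$$

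The last sum does not depend on $\epsilon$, and it is $O_P(1)$ by Lemma 4.1.

Let $f\ge0$ be continuous and of polynomial growth. Formula (4.2), applied to compactly supported minorants of $f$ with $M\to\infty$, bounds $\kappa^d\sum f(\kappa h)$ from below. With $M=M_\epsilon$, it bounds the contribution of the regular roots from above. The remaining roots are controlled by (4.5). Letting $\epsilon\to0$ and using (4.3), we obtain

$$\kappa^d\sum_{b\in\mathcal R_n}f\Big(\frac{b-\tilde\beta}r\Big)\to_PE|\det\nabla W(0)|\int f(y)p_\Gamma(\Lambda y)\,dy.$$

Since $|\det\Lambda|\,p_\Gamma(\Lambda y)$ is the density of $N(0,\Omega)$, this proves (2.5) and (2.6). □

### 4.2. Proof of Lemma 4.1

Since $\Sigma\ne0$, there is a compact interval $J_0$ with nonempty interior such that $|\psi|$, $g$ and $F(1-F)$ are bounded away from zero on a neighborhood of $J_0$. Fix $b\in\mathcal N$, and let $\mathcal F_b$ be generated by all the pairs $(\delta_i,T_{i,b})$. By (1.2),

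$$\xi_n(b)=\sum_{i=1}^nw_i(b)Z_i,$$

where the scalars $w_i(b)$ are $\mathcal F_b$-measurable.

Given $\mathcal F_b$, the $Z_i$ are independent. If $T_{i,b}=t$, the conditional density of $Z_i$ is proportional to its marginal density times

$$g(t+b^{\rm tr}z|z)\,F(t+\eta^{\rm tr}z)^{\delta_i}\{1-F(t+\eta^{\rm tr}z)\}^{1-\delta_i},\qquad \eta=b-\beta.$$

For $t\in J_0$ and large $n$, this conditional density is bounded by a constant.

Let $G_b\in\mathcal F_b$ be the event that, for each of the four classes in (3.11),

$$\sum_{i\text{ in the class},\ T_{i,b}\in J_0}w_i(b)^2\ge c/n. \tag{4.6}$$

We claim that, for small $c$, w.h.p. $G_b$ holds for all $b\in\mathcal N$. Take a nonzero $C^2$ function $0\le\chi_0\le1$ supported in $J_0$, and put

$$y_i=\delta_i\chi_0(T_{i,b})I\{i\text{ in the class}\}.$$

Then $\sum_iw_i(b)y_i$ is (1.2) with $Z_i$ replaced by $y_i$ in the factor $Z_i-Z_k$. By dominated convergence, its mean tends uniformly on $\mathcal N$ to

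$$\frac14\int\chi_0\psi g^3F(1-F)\,dt\neq0.$$

It is a difference of two $U$-statistics with coefficients in $\{0,1\}$, whose kernels obey the same bounds as $H_b$. By the Hoeffding decomposition and (3.8), it is within $O_P(\sqrt{\ell/n})$ of its mean, uniformly in $b$. The Cauchy–Schwarz inequality now gives (4.6).

Let $q'=q+d+1$. By (3.11) with $\gamma=1$,

$$m(b)^{q'}\le C\sum_{j=1}^4(1+\|\Delta^1_{n,j}\|_b)^{q'}.$$

For the $j$th term, condition on $\mathcal F_b$ and on all covariates except those of class $j$ with $T_{i,b}\in J_0$. This fixes $\Delta_{n,j}^1$. On $G_b$, the conditional density of $\xi_n(b)$ is at most $Cn^{d/2}$, by (3.10) and (4.6). With (3.7), we conclude that for all $u>0$,

$$E\big[m(b)^{q'};\ G_b,\ |\xi_n(b)|<u\big]\le Cn^{d/2}u^d. \tag{4.7}$$

Fix $R$, and consider the event on which all the $G_b$ hold, $\mathcal R_n\subset\mathcal N$, $\sup_{\mathcal N}|e_n|\le1$ and $\sqrt n|\tilde\beta-\beta|\le R$. Its probability is at least $1-C/R^2-o(1)$. On it, (3.2) and $r=O(n^{-1/2})$ show that every root satisfies $1+\sqrt n|b-\beta|\le C_Rm(b)$. Hence

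$$m(b)^q\le C_R\,m(b)^{q'}(1+\sqrt n|b-\beta|)^{-d-1}.$$

Apply (3.4) with the function on the right. By Fatou's lemma and (4.7), the expectation over this event of the sum in the lemma is at most

$$C_R\,n^{d/2}\int(1+\sqrt n|b-\beta|)^{-d-1}\,db\le C_R'.$$

Since $R$ is arbitrary, the lemma follows. □

## 5. Proof of Theorem 2.3

Put $L=\log(1/\kappa)$. Then $\sigma_n^2=2dL$, $L\to\infty$ and $L=O(\ell)$. Write $|w|_\Gamma=(w^{\rm tr}\Gamma^{-1}w)^{1/2}$, so that $\mathcal E=\{y:|\Lambda y|_\Gamma\le1\}$.

Fix $0<\gamma<1/2$, and take $M_n=1/\kappa$ in (3.3) and (3.5). W.h.p. all roots $\tilde\beta+ah$ have $|h|\le L/\kappa$, and

$$\|W_n\|_{\tilde\beta+ah}\le C\sigma_n,\qquad \|\Delta_n^\gamma\|_{\tilde\beta+ah}\le C\sqrt\gamma\,\sigma_n\qquad\text{for }|h|\le L/\kappa. \tag{5.1}$$

The constant does not depend on $\gamma$.

Let $V(b)$ be as in Lemma 3.2, and let $G=\{\sup_B\|W_n^\gamma\|_b\le\ell\}$. By (3.8) and Lemma 3.1(ii),

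$$E[e^U;G]=(1+o(1))e^{\operatorname{Var}(U)/2},\qquad U=\theta^{\rm tr}V(b)+\theta'^{\rm tr}V(b'), \tag{5.2}$$

uniformly for $b,b'\in\mathcal N$ and $|\theta|+|\theta'|=O(\sigma_n)$. Uniformly on $\mathcal N$, $\operatorname{Cov}V(b)$ tends to the covariance $S_\gamma$ of $(W^\gamma(0),\nabla W^\gamma(0))$. This matrix satisfies $(1-\gamma)^3S_0\le S_\gamma\le S_0$.

*Step 1. There are no roots outside the ellipsoid.* Fix $\eta>0$. Apply Chernoff's bound, using (5.2), in each direction of a sufficiently fine finite net. For large $n$ this gives

$$\sup_{b\in\mathcal N}P\{|W_n^\gamma(b)|_\Gamma>(1+\eta)\sigma_n\}\le Ce^{-(1+\eta)dL}.$$

A grid of mesh $1/L$ in $\{|h|\le L/\kappa\}$ has $e^{(1+o(1))dL}$ points. By a union bound and Lemma 3.3, w.h.p. $|W_n^\gamma(\tilde\beta+ah)|_\Gamma\le(1+\eta)\sigma_n$ at all grid points. Then (5.1) and (3.2) show that w.h.p. every root satisfies

$$\Big|\frac{\Lambda(b-\tilde\beta)}{r\sigma_n}\Big|_\Gamma\le1+2\eta+C\sqrt\gamma.$$

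Both $\eta$ and $\gamma$ can be taken arbitrarily small.

*Step 2. There is an approximate root with a large derivative.* Let $y_n\to y$ with $|\Lambda y|_\Gamma<1$. Since $S_0$ is block diagonal and nonsingular, we can choose $\eta>0$ so small that

$$w_*=(-\Lambda y,\ \eta I)\quad\text{satisfies}\quad w_*^{\rm tr}S_0^{-1}w_*<1-4\eta.$$

Let $\mathcal X=\{x\in\kappa^{-\eta}\mathbb Z^d:|x|\le\kappa^{\eta-1}\}$, so that $|\mathcal X|\ge c\kappa^{-d(1-2\eta)}$. For nonrandom $b$ with $|b-\beta|\le R/\sqrt n$, put $b_x=b+r\sigma_ny_n+ax$. Call $x\in\mathcal X$ *good* if

$$|V(b_x)-\sigma_nw_*|\le\sqrt\gamma\,\sigma_n.$$

With $\theta=\sigma_nS_\gamma^{-1}w_*$, define

$$Y_x=\exp\{\theta^{\rm tr}V(b_x)-\tfrac12\operatorname{Var}(\theta^{\rm tr}V(b_x))\}\,I_G,\qquad Y_x'=Y_xI\{x\text{ is good}\}.$$

The following estimates are uniform in $b$ and $x$. By (5.2), $EY_x\to1$. For a unit vector $e$ and fixed $s>0$, it also gives

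$$EY_x\exp\{s\sigma_ne^{\rm tr}(V(b_x)-\sigma_nw_*)\}\le\exp\{(Cs^2+o(1))\sigma_n^2\}.$$

Let $e$ range over the signed coordinate vectors, and take $s$ small relative to $\sqrt\gamma$. Markov's inequality then gives $E(Y_x-Y_x')\to0$, so that $EY_x'\to1$.

For $x\ne x'$, (3.9) and (5.2) give

$$EY_x'Y_{x'}'\le EY_xY_{x'}\le(1+o(1))\exp\{CL(a+\kappa^\eta)\}\to1.$$

If $\gamma$ is small and $n$ is large, the definition of a good point gives

$$Y_x'\le\exp\big\{\tfrac12\sigma_n^2\big(w_*^{\rm tr}S_\gamma^{-1}w_*+C\sqrt\gamma+o(1)\big)\big\}\le\kappa^{-d(1-3\eta)}=o(|\mathcal X|).$$

Together these estimates show that $|\mathcal X|^{-1}\sum_xY_x'\to1$ in $L^2$. Thus a good point exists w.h.p., uniformly in $b$. Its existence depends on the data only through $W_n^\gamma$. By Lemma 3.3, a good point also exists w.h.p. for $b=\tilde\beta$.

*Step 3. The approximate root is near an exact root.* Let $x$ be good for $b=\tilde\beta$, and put $\zeta(h)=\xi_n(b_x+ah)/r$. By (3.2) and (5.1), w.h.p.

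$$|\zeta(0)|\le C\sqrt\gamma\,\sigma_n,\qquad |\nabla\zeta(h)-\eta\sigma_nI|\le C(\sqrt\gamma+|h|^{1/2})\sigma_n\quad\text{for }|h|\le1.$$

Here $C$ does not depend on $\gamma$ or $\eta$. Choose $\varrho\le1$ with $C\sqrt\varrho\le\eta/4$. Then choose $\gamma$ small enough for Step 2 and such that $C\sqrt\gamma\le\eta\varrho/4$. The map

$$h\mapsto h-\zeta(h)/(\eta\sigma_n)$$

is a contraction of the ball $|h|\le\varrho$ into itself. Its fixed point gives a root whose distance from $\tilde\beta+r\sigma_ny_n$ is at most

$$a(\kappa^{\eta-1}+1)=r(\kappa^\eta+\kappa)=o(r).$$

This proves (2.7). Applying (2.7) to finite nets of the interior of $\mathcal E$, and using Step 1, we obtain the Hausdorff convergence. □
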